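# The Sharp Low-Degree Threshold for Approximate Recovery in Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse linear regression an unknown vector $\beta\in\{0,1\}^n$ with $k$ ones is observed through $m$ measurements $y=X\beta+\sigma w$, where $X$ and $w$ are standard Gaussian. The task is to learn $\beta$ from few measurements. Thresholding the correlations between $y$ and the columns of $X$ finds almost all of the support once $m$ exceeds $m^\star=2(k+\sigma^2)\ln(n/k)$. When the noise is small, exhaustive search needs far fewer measurements.

The known low-degree lower bounds for this model concern *detection*. For $k=n^\theta$ they approach $m^\star$ only as $\theta\to0$, and they vanish for $\theta\ge1/2$. We determine the low-degree threshold for *recovery*. If $m\le(1-\varepsilon)m^\star$, then polynomials of degree up to a constant multiple of $k$ do asymptotically no better than the zero estimate. If $m\ge(1+\varepsilon)m^\star$, then degree $O(\ln(n/k))$ gives vanishing error. The lower bound is uniform over all $k=o(n)$ and all $\sigma\ge0$. It also covers every sum of functions that each depend arbitrarily on $y$ and on a small constant times $k$ columns.

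## 1 Introduction

This paper is about *sparse linear regression* with a Gaussian design. There are $n$ features, and an unknown set $S$ of $k$ of them is relevant. Its indicator vector $\beta\in\{0,1\}^n$ is the *signal*. We observe a matrix $X\in\mathbb R^{m\times n}$ with independent standard Gaussian entries, together with
$$y=X\beta+\sigma w,$$
where $w\in\mathbb R^m$ is standard Gaussian noise. We ask for *approximate recovery*, that is, for an estimate $\hat\beta$ with $\mathbb E\|\hat\beta-\beta\|^2=o(k)$.

The problem has been studied in statistics, information theory and machine learning, and it is a standard example of a conjectured gap between statistical and computational limits. Both simple thresholding and approximate message passing start to succeed at
$$m^\star=2(k+\sigma^2)\ln(n/k)$$
measurements. We ask whether more elaborate estimators can improve on this number by even a constant factor. For low-degree polynomials we show that they cannot.

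### 1.1 Background

Unconditional lower bounds against all polynomial-time algorithms are out of reach for problems of this kind. A common substitute is to prove them against estimators that are polynomials of bounded degree in the data [8, 15]. Polynomials of logarithmic degree can express power iterations and constantly many rounds of message passing with polynomial nonlinearities. For many inference problems they match the best known efficient algorithms. Degree $D$ serves as a heuristic proxy for running time $\exp(\tilde\Theta(D))$.

For detection, the data are compared with a product distribution, and orthogonal polynomials give an explicit formula for the best low-degree test. For recovery, one has to work under the distribution of $(X,y)$ itself, where no such formula is available. The distinction matters here because a signal can be easy to detect long before it is known how to locate it.

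### 1.2 Related Work

On the information-theoretic side, Reeves, Xu and Zadik [12] showed that approximate recovery changes from impossible to possible at
$$m_{\mathrm{inf}}=\frac{2k\ln(n/k)}{\ln(1+k/\sigma^2)},$$
provided that $k$ is polynomially smaller than $\sqrt n$ and $k/\sigma^2$ is large. If $\sigma^2=o(k)$, then $m_{\mathrm{inf}}=o(m^\star)$.

On the algorithmic side, Wainwright [17] located the threshold for exact support recovery by the Lasso at $2k\ln(n-k)$. Reeves, Xu and Zadik [13] identified $m^\star$ as the threshold of approximate message passing when first $n\to\infty$ and then $k/n\to0$. Bandeira et al. [2] proved that thresholding achieves approximate recovery above $2k\ln(n/k)$ for $k=n^{\theta+o(1)}$ and $\sigma^2=o(k)$. Hahn-Klimroth, Kaaser and Rau [7] obtained the same count for thresholding in the pooled data problem. Our positive result uses the balance between false positives and false negatives from these two papers.

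Evidence of hardness has been partial. Gamarnik and Zadik [5] established an overlap gap property for sufficiently sparse signals when $m$ is a small multiple of $k\ln n$. Celentano, Montanari and Wu [3] proved that message passing is optimal among first-order methods with constantly many iterations when $k$, $m$ and $n$ are proportional. The work closest to ours is again that of Bandeira et al. [2]. For $m=Rk\ln(n/k)$ and $\sigma^2=o(k)$, they showed that polynomials of degree $o(k)$ fail at detection when $R$ is below
$$R_{\mathrm{LD}}(\theta)=\begin{cases}2(1-\sqrt\theta)/(1+\sqrt\theta)&0<\theta<1/4,\\(1-2\theta)/(1-\theta)&1/4\le\theta<1/2,\\0&1/2\le\theta<1.\end{cases}$$
They also showed that detection is easy above this value. Hence no argument through detection can settle recovery in the remaining range $R_{\mathrm{LD}}(\theta)<R<2$. Arpino and Venkataramanan [1] gave related detection-based bounds for $k=o(\sqrt n)$.

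Schramm and Wein [15] introduced a general technique for low-degree lower bounds on recovery. They apply Jensen's inequality to the signal while keeping the noise fixed, and then invert a triangular system by cumulants. We follow this plan, with the irrelevant columns in the role of the noise. Sharp results for spiked matrix and graph models were obtained by Montanari and Wein [11] and by Sohn and Wein [16]. Li [10] applies Jensen's inequality conditionally on an auxiliary Gaussian channel, and our side information is of a similar kind. Replacing degree by the number of coordinates that a term depends on goes back to Hopkins [8] and was developed by Kunisky [9].

### 1.3 Our Contribution

We prove that $m^\star$ is the low-degree threshold for recovery, including its leading constant. This closes the range left open in [2] for every $\theta\in(0,1)$. The lower bound requires only that $k/n$ is small, and it holds for every noise level, including $\sigma=0$. It applies up to degree linear in $k$ and to a class of estimators that is larger than the polynomials. For that class the linear range is best possible.

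The proof has two main steps. First, we disclose noisy values of the scores of the relevant columns without saying which columns they belong to. This lets us set aside the few columns that thresholding would find while keeping all conditional laws Gaussian, and it produces the constant $2$. Second, we solve the triangular system explicitly and bound the solution by a rescaling argument that remains effective at degree of order $k$.

**Outline.** Section 2 defines the estimators and states the results. Section 3 contains the proofs. Section 4 discusses consequences, limitations and open questions.

## 2 Model and Contribution

The support $S$ is a uniformly random $k$-subset of $[n]$, where $k\ge1$, and $\beta=\mathbf 1_S$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. The columns $x_1,\dots,x_n$ of $X$ and the vector $w$ are drawn from $\gamma$, independently of each other and of $S$. Thus $y=\sum_{j\in S}x_j+\sigma w$. We call the columns in $S$ *planted* and the others *null*. The estimator knows all parameters. We write
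$$\rho=\frac kn,\qquad L=\ln\frac1\rho,\qquad v=k+\sigma^2,\qquad\lambda=\frac mv,\qquad m^\star=2vL.$$

### 2.1 Thresholding Algorithm

A planted column is one of the summands of $y$, whereas a null column is independent of $y$. The *score* $\psi_j=\langle x_j,y\rangle/m$ therefore has conditional mean $\beta_j$ and variance about $1/\lambda$. The following classical rule is our benchmark.

> **Algorithm 1: Thresholding at level $T$.**
> For each $j\in[n]$, compute $\psi_j=\langle x_j,y\rangle/m$.
> Output $\hat\beta_j=1$ if $\psi_j>T$, and $\hat\beta_j=0$ otherwise.

For $T$ just below one, roughly $ne^{-\lambda/2}$ null columns pass the threshold. This number drops below $k$ when $m$ passes $m^\star$.

### 2.2 Formal Results

We measure the complexity of an estimator by the number of columns that interact in any one of its terms.

**Definition 2.1 (Column degree).** A function $f(y,X)$ has *column degree* at most $D$ if
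$$f(y,X)=\sum_{V\subseteq[n],\ |V|\le D}h_V\big(y,(x_j)_{j\in V}\big)$$
for measurable functions $h_V$ that are square-integrable under the model.

Every polynomial of total degree at most $D$ in the entries of $(X,y)$ has column degree at most $D$. Each output of Algorithm 1 has column degree one.

**Definition 2.2 (Error).** The *error* of an estimator $\hat\beta$ is $k^{-1}\mathbb E\|\hat\beta-\beta\|^2$. We write $\mathrm{MMSE}_D$ for the infimum of the error over all estimators whose coordinates have column degree at most $D$.

The zero estimator has error one. Our main theorem says that below $m^\star$ this is essentially optimal.

**Theorem 2.3.** *For every $\varepsilon\in(0,1/2]$ there are $c,\rho_0>0$ such that the following holds for all $n,k$ with $k/n\le\rho_0$ and all $\sigma\ge0$. If*
$$m\le(1-\varepsilon)\,m^\star\qquad\text{and}\qquad D\le\varepsilon k/512,$$
*then $\mathrm{MMSE}_D\ge1-(k/n)^c$.*

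The next theorem gives the matching upper bound. Its first part is essentially known [2, 7]. The second part shows that the threshold is also attained by ordinary polynomials.

**Theorem 2.4.** *For every $\varepsilon\in(0,1/2]$ there are $c,C,\rho_0>0$ such that the following holds whenever $k/n\le\rho_0$, $k+\sigma^2\ge C$ and $m\ge(1+\varepsilon)m^\star$. Algorithm 1 with $T=1-3\varepsilon/32$ has error at most $(k/n)^c$. The same error is achieved by an estimator whose coordinates are polynomials of total degree at most $C\ln(n/k)$.*

In particular, suppose that $k=o(n)$ and $\ln(n/k)\ll D\ll k$. Then the optimal error of degree-$D$ polynomials jumps from $1-o(1)$ to $o(1)$ at $m=m^\star$.

## 3 Formal Analysis

By symmetry it suffices to study estimates $f$ of $\beta_1$. We first disclose some side information and compute the conditional law of the planted columns. We then express the mean of $f$ given $\beta_1=1$ through quantities that are controlled by the second moment of $f$ given $\beta_1=0$. Bounding the coefficients of this expression proves Theorem 2.3. The last subsection proves Theorem 2.4.

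Throughout, $\varepsilon$ is fixed and $\rho$ is smaller than a sufficiently small constant depending on $\varepsilon$. We write $\rho^{\Omega(1)}$ for a quantity that is at most $\rho^c$, where $c>0$ depends only on $\varepsilon$.

In the proof of Theorem 2.3 we may take $m=\lfloor(1-\varepsilon)m^\star\rfloor$, because an estimator can ignore rows. We may also take $D\ge1$, because $y$ is independent of $\beta$ and hence $\mathrm{MMSE}_0=1-\rho$. In Sections 3.1 to 3.3 we therefore have
$$k\le vL/2\le m\le2(1-\varepsilon)vL\qquad\text{and}\qquad D+1\le\varepsilon k/256.\tag{1}$$

### 3.1 Properties of the Planted Columns

Let $N=n-k-1$. Draw planted columns $\xi_1,\dots,\xi_k$, null columns $\omega_0,\dots,\omega_N$ and the noise $w$ independently from $\gamma$, and set $y=\sum_b\xi_b+\sigma w$. Given $y$, we use coordinates in an orthonormal basis of $\mathbb R^m$ whose first vector is $y/\|y\|$. This leaves $\gamma$ unchanged. Put
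$$\mu=\|y\|/v,\qquad s_b=\xi_{b,1},\qquad\tau^2=\varepsilon/8,\qquad A=(1-\varepsilon/8)\sqrt{2L}.$$
Thus $s_b$ is the score of $\xi_b$ up to a scaling factor.

With further independent standard Gaussians $\nu_b$, define the *hints*
$$a_b=\tau^2\mu+(1-\tau^2)s_b+\tau\sqrt{1-\tau^2}\,\nu_b .$$
We call $b$ *hidden* if $|a_b|\le A$ and *revealed* otherwise. Let $H$ and $R$ be the sets of hidden and revealed indices, and let $K=|H|$. The side information is
$$\mathcal I=\big(y,\ (a_b)_{b\in[k]},\ (\xi_b)_{b\in R}\big).$$
For $b\in H$ we standardize the column $\xi_b$ by setting
$$\zeta_b=\varphi_b(\xi_b),\qquad\text{where }\ \varphi_b(t_1,\dots,t_m)=\big((t_1-a_b)/\tau,\ t_2,\dots,t_m\big).$$
The first lemma shows that the hidden columns remain Gaussian and are only weakly correlated.

**Lemma 3.1.** *Condition on $\mathcal I$ and suppose that $K\ge1$. Let $q=1/(K+\sigma^2)$ and $Y=\sum_{b\in[k]}(a_b-\mu)+\sum_{b\in R}(s_b-a_b)$. Then $(\zeta_b)_{b\in H}$ is Gaussian with*
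$$\mathbb E\zeta_b=\eta,\qquad\operatorname{Cov}(\zeta_b,\zeta_{b'})=\mathbf 1\{b=b'\}I_m-Q.$$
*Here $Q$ is diagonal with entries in $[0,q]$, and*
$$\eta_1=-\frac{\tau Y}{\tau^2K+\sigma^2},\qquad\eta_i=-q\sum_{b\in R}\xi_{b,i}\quad(i\ge2).$$

*Proof.* Fix $y$. In each coordinate, $(\xi_1,\dots,\xi_k,w)$ is a standard Gaussian vector conditioned on its inner product with $(1,\dots,1,\sigma)$, a vector of squared length $v$. Its law can therefore be produced in two steps. First draw independent $\xi_b\sim\mathcal N(y/v,I_m)$ and $w'\sim\gamma$, and put $w=\sigma y/v+w'$. We call this the *free model*. Then condition on
$$\sum_{b\in[k]}(\xi_b-y/v)+\sigma w'=0.\tag{2}$$

In the free model, $a_b$ and $s_b$ have mean $\mu$, and $\operatorname{Var}a_b=\operatorname{Cov}(a_b,s_b)=1-\tau^2$. Hence $s_b-a_b\sim\mathcal N(0,\tau^2)$ is independent of $a_b$.

Once the hints are fixed, so is the set $R$. All our conditioning is thus on linear functions of a Gaussian vector, and we may impose (2) last. Given the hints and the revealed columns, the vectors $(\zeta_b)_{b\in H}$ and $w'$ are independent standard Gaussians in the free model. Constraint (2) reads
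$$\tau\sum_{b\in H}\zeta_{b,1}+\sigma w'_1=-Y,\qquad\sum_{b\in H}\zeta_{b,i}+\sigma w'_i=-\sum_{b\in R}\xi_{b,i}\quad(i\ge2).$$
A standard Gaussian vector conditioned to have inner product $t$ with $u$ has mean $tu/\|u\|^2$ and covariance $I-uu^\top/\|u\|^2$. This gives the stated mean, together with $Q_{11}=\tau^2/(\tau^2K+\sigma^2)\le q$ and $Q_{ii}=q$ for $i\ge2$. ∎

Below the threshold, only a small fraction of the planted columns is revealed. Define the $\mathcal I$-measurable event
$$\mathcal E=\big\{1\in H,\quad K\ge k/2,\quad\|\eta\|^2\le\varepsilon L/64\big\}.$$
Note that $K\ge k/2$ implies $q\le2/v$.

**Lemma 3.2.** *We have $\mathbb P(\mathcal E^c)=\rho^{\Omega(1)}$.*

*Proof.* The variable $\|y\|^2/v$ is chi-squared with $m$ degrees of freedom. It exceeds $(1+\varepsilon/2)m$ with probability at most $e^{-\varepsilon^2m/32}=\rho^{\Omega(1)}$. Fix any $y$ for which this does not happen. Then (1) gives
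$$\mu^2\le2(1+\varepsilon/2)(1-\varepsilon)L\le2(1-\varepsilon/4)^2L.$$

The left side of (2) is centered in the free model. Conditioning on (2) therefore preserves means and cannot increase the variance of a linear function. Consequently $a_b-\mu$, $\sum_b(a_b-\mu)$ and $s_b-a_b$ are centered Gaussians with variances at most $1$, $k$ and $\tau^2$, respectively. In particular,
$$\mathbb P(b\in R)\le2e^{-(A-\mu)^2/2}\le p:=2\rho^{\varepsilon^2/64}.$$
Thus $\mathbb P(1\notin H)\le p$, and Markov's inequality gives $\mathbb P(K<k/2)\le2p$.

If $K\ge k/2$, then Lemma 3.1 yields $\|\eta\|^2\le U_1+U_2+U_3$, where
$$U_1=\frac8{\tau^2k^2}\Big(\sum_{b\in[k]}(a_b-\mu)\Big)^2,\quad U_2=\frac8{\tau^2k^2}\Big(\sum_{b\in R}(s_b-a_b)\Big)^2,\quad U_3=\frac4{v^2}\sum_{i\ge2}\Big(\sum_{b\in R}\xi_{b,i}\Big)^2.$$
The Gaussian tail bound gives $\mathbb P(U_1>\varepsilon L/128)\le2e^{-\tau^2\varepsilon L/2048}=\rho^{\Omega(1)}$. Two applications of the Cauchy–Schwarz inequality give
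$$\mathbb EU_2\le\frac8{\tau^2k}\sum_b\mathbb E\big[\mathbf 1\{b\in R\}(s_b-a_b)^2\big]\le8\sqrt{3p}.$$
Given $y$, the set $R$ is independent of the coordinates $i\ge2$. For fixed $R$, each sum $\sum_{b\in R}\xi_{b,i}$ is centered with variance at most $|R|$. Hence $\mathbb EU_3\le4mkp/v^2\le8Lp$. By Markov's inequality, $\mathbb P(U_2+U_3>\varepsilon L/128)=\rho^{\Omega(1)}$. ∎

We next write down the joint densities of a few hidden columns. For a finite index set $I$ and $h\in L^2(\gamma^I)$, the Bargmann transform of $h$ is the power series
$$\hat h\big((z_i)_{i\in I}\big)=\int h(x)\prod_{i\in I}e^{z_i\cdot x_i-z_i\cdot z_i/2}\,d\gamma^I(x),\qquad z_i\in\mathbb R^m.$$
It maps the Hermite polynomial with multi-index $\alpha$ to the monomial $z^\alpha$. It is therefore an isometry onto the real power series of finite norm, where
$$\Big\|\sum_\alpha c_\alpha z^\alpha\Big\|^2=\sum_\alpha\alpha!\,c_\alpha^2 .$$

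For $b\in H$, let $p_b$ be the density of $\mathcal N(a_b,\tau^2)\otimes\mathcal N(0,I_{m-1})$ with respect to $\gamma$. For a tuple $\mathbf b=(b_i)_{i\in I}\in H^I$, possibly with repeated entries, define a linear map $J_{\mathbf b}$ by
$$(J_{\mathbf b}\hat h)(x)=h\big((\varphi_{b_i}(x_i))_{i\in I}\big)\prod_{i\in I}p_{b_i}(x_i).$$
These maps respect products of functions in disjoint sets of variables. Finally, put
$$\Phi(z)=\exp\big(\eta\cdot z-\tfrac12z\cdot Qz\big),\qquad Z_{\mathbf b}=\mathbf 1\{\mathbf b\text{ has distinct entries}\}\ \Phi\Big(\sum_{i\in I}z_i\Big).$$
For the empty tuple, $Z_{\mathbf b}=1$.

**Lemma 3.3.** *Let $\chi=\tau^{-1}\rho^{-1+\varepsilon/8}$. Then $\|J_{\mathbf b}\hat h\|^2_{L^2(\gamma^I)}\le\chi^{|I|}\|\hat h\|^2$. Moreover, suppose that $\mathcal E$ holds, that $|I|\le D+1$ and that $\mathbf b$ has distinct entries. Then $Z_{\mathbf b}$ has finite norm, and $J_{\mathbf b}Z_{\mathbf b}$ is the density of $(\xi_{b_i})_{i\in I}$ given $\mathcal I$ with respect to $\gamma^I$.*

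*Proof.* Since $|a_b|\le A$ for $b\in H$, maximizing a concave quadratic gives
$$\sup p_b=\frac1\tau\sup_{t\in\mathbb R}\exp\Big(\frac{t^2}2-\frac{(t-a_b)^2}{2\tau^2}\Big)=\frac1\tau\exp\Big(\frac{a_b^2}{2(1-\tau^2)}\Big)\le\chi.$$
The map $\varphi_b$ sends the measure $p_b\gamma$ to $\gamma$. Bounding $p_b^2\le\chi p_b$ and changing variables proves the first claim.

By Lemma 3.1, the vector $(\zeta_{b_i})_{i\in I}$ is Gaussian. The eigenvalues of its covariance lie in $[1-|I|q,1]$, which is contained in $[1/2,1]$ by (1). It therefore has a density $h\in L^2(\gamma^I)$. The Gaussian moment generating function shows that $\hat h=\Phi(\sum_iz_i)$. The same change of variables proves the second claim. ∎

The constant $2$ in $m^\star$ enters through this lemma. Below $m^\star$ the cutoff $A$ can be placed above the typical hint while $\rho\chi$ remains small.

### 3.2 Differences Based on the First Coefficient

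Let $f$ have column degree at most $D$. Our aim is to bound $(\mathbb E[f\beta_1])^2$ in terms of $\mathbb Ef^2$. By truncation and convergence in $L^2$, we may assume that all summands $h_V$ are bounded. Averaging over permutations of the columns $2,\dots,n$ preserves $\mathbb E[f\beta_1]$ and does not increase $\mathbb Ef^2$. We may therefore also assume that $f$ is symmetric in these columns. Define
$$f^{(1)}=f(y;\xi_1,\dots,\xi_k,\omega_0,\dots,\omega_N),\qquad f^{(0)}=f(y;\omega_0,\xi_1,\dots,\xi_k,\omega_1,\dots,\omega_N).$$
The first column is planted in $f^{(1)}$ and null in $f^{(0)}$. By symmetry,
$$\mathbb E[f\beta_1]=\rho\,\mathbb Ef^{(1)},\qquad\mathbb Ef^2=\rho\,\mathbb E(f^{(1)})^2+(1-\rho)\,\mathbb E(f^{(0)})^2.\tag{3}$$

Now fix a value of $\mathcal I$ in $\mathcal E$. Substitute $y$ and the revealed columns into $f$. What remains is a function $F(x_0;x_1,\dots,x_{K+N})$, where $x_0$ stands for the first column and $F$ is symmetric in the other arguments.

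Let $E_j$ denote integration of $x_j$ against $\gamma$. Expanding $\prod_{j\ge1}(E_j+(1-E_j))F$ gives the Hoeffding decomposition
$$F=\sum_{V\subseteq[K+N],\ |V|\le D}f_{|V|}\big(x_0;(x_j)_{j\in V}\big).\tag{4}$$
Terms with $|V|>D$ vanish because each summand of $f$ involves at most $D$ columns. Each kernel $f_d$ is bounded and symmetric in its last $d$ arguments, and it integrates to zero in each of them. Identity (4) holds at every point. We may thus use it even for $\sigma=0$, when the joint law of all hidden columns is singular.

For $0\le r\le D$, define
$$g_r(x_0;x_1,\dots,x_r)=\sum_{j=0}^{D-r}\frac1{j!}\sum_{\mathbf b\in H^j}\int f_{r+j}(x_0;x_1,\dots,x_r,x')\,(J_{\mathbf b}Z_{\mathbf b})(x')\,d\gamma^j(x').$$
Let $B_r$ be the set of tuples $(b_0,\dots,b_r)\in H^{r+1}$ with $b_0=1$. Inner products and norms of functions of columns refer to products of $\gamma$.

**Lemma 3.4.** *On $\mathcal E$ we have*
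$$\mathbb E\big[(f^{(0)})^2\mid\mathcal I\big]\ge\sum_{r=0}^D\binom Nr\|g_r\|^2\qquad\text{and}\qquad\mathbb E\big[f^{(1)}\mid\mathcal I\big]=\sum_{d=0}^D\frac1{d!}\sum_{\mathbf b\in B_d}\langle f_d,J_{\mathbf b}Z_{\mathbf b}\rangle.$$

*Proof.* The null columns are independent of the planted columns and of $\mathcal I$. In $f^{(0)}$, split each set $V$ in (4) into its null and its hidden columns, and average over the hidden ones. By Lemma 3.3,
$$\mathbb E\big[f^{(0)}\mid\mathcal I,\omega_0,\dots,\omega_N\big]=\sum_{V\subseteq[N],\ |V|\le D}g_{|V|}\big(\omega_0;(\omega_j)_{j\in V}\big).$$
Each $g_r$ integrates to zero in each of its last $r$ arguments, so these summands are orthogonal. Jensen's inequality gives the first claim.

In $f^{(1)}$ the first argument is $\xi_1$. Every term of (4) that contains a null column has mean zero. The other terms correspond to subsets of $H\setminus\{1\}$, and Lemma 3.3 gives the second claim. ∎

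We want to express the second quantity in Lemma 3.4 through the functions $g_r$. For this we use the connected-graph expansion of statistical mechanics [14], extended by permutations that enforce distinctness.

For $\mathbf b\in H^I$, the matrix $(\mathbf 1\{b_i=b_j\})_{i,j\in I}$ has determinant one if the entries of $\mathbf b$ are distinct, and zero otherwise. Also, $\Phi(\sum_iz_i)=\prod_i\Phi(z_i)\prod_{i<j}e^{-z_i\cdot Qz_j}$. Expanding the determinant and the product over pairs yields
$$Z_{\mathbf b}=\sum_{\pi,\Gamma}\operatorname{sgn}(\pi)\,\mathbf 1\{\mathbf b\circ\pi=\mathbf b\}\prod_{i\in I}\Phi(z_i)\prod_{\{i,j\}\in\Gamma}\big(e^{-z_i\cdot Qz_j}-1\big),\tag{5}$$
where $\pi$ ranges over the permutations of $I$ and $\Gamma$ over the simple graphs on $I$.

Call $(\pi,\Gamma)$ *connected* if the edges of $\Gamma$ together with the pairs $\{i,\pi(i)\}$ connect $I$. Let $W_{\mathbf b}$ be the sum (5) restricted to connected pairs, and set
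$$u_r=\frac1{r!}\sum_{\mathbf b\in B_r}J_{\mathbf b}W_{\mathbf b}.$$

**Lemma 3.5.** *On $\mathcal E$ we have $\mathbb E[f^{(1)}\mid\mathcal I]=\sum_{r=0}^D\langle g_r,u_r\rangle$.*

*Proof.* Let $\mathbf b\in B_d$ with $d\le D$. Group the terms of (5) by the connected component $I$ of the index $0$. Each term factors over $I$ and its complement $I^c$. Therefore
$$Z_{\mathbf b}=\sum_{0\in I\subseteq\{0,\dots,d\}}W_{\mathbf b_I}(z_I)\,Z_{\mathbf b_{I^c}}(z_{I^c}).$$
By induction on $d$, this also shows that $W_{\mathbf b}$ has finite norm, so $u_r$ is well defined.

Insert the identity into the second formula of Lemma 3.4. The kernel $f_d$ is symmetric. After summing over $\mathbf b$, each of the $\binom dr$ sets $I$ of size $r+1$ thus makes the same contribution. We obtain
$$\mathbb E[f^{(1)}\mid\mathcal I]=\sum_{r+j\le D}\frac1{r!\,j!}\sum_{\mathbf b\in B_r}\sum_{\mathbf b'\in H^j}\big\langle f_{r+j},\,J_{\mathbf b}W_{\mathbf b}\otimes J_{\mathbf b'}Z_{\mathbf b'}\big\rangle=\sum_{r=0}^D\langle g_r,u_r\rangle.\qquad∎$$

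### 3.3 Bounding the Correlation

**Outline.** Let $\Lambda=e\chi\rho^{-\varepsilon/16}=(e/\tau)\rho^{-1+\varepsilon/16}$. We will show that, on $\mathcal E$,
$$\sum_{r=0}^D\|u_r\|^2\Big/\binom Nr\le2\Lambda.\tag{6}$$

Theorem 2.3 follows from this bound. Indeed, Lemmas 3.4 and 3.5 and the Cauchy–Schwarz inequality give $\mathbb E[f^{(1)}\mid\mathcal I]^2\le2\Lambda\,\mathbb E[(f^{(0)})^2\mid\mathcal I]$ on $\mathcal E$. Treating $\mathcal E$ and its complement separately, we get
$$|\mathbb Ef^{(1)}|\le\sqrt{2\Lambda\,\mathbb E(f^{(0)})^2}+\sqrt{\mathbb P(\mathcal E^c)\,\mathbb E(f^{(1)})^2}.$$
By (3), the Cauchy–Schwarz inequality and Lemma 3.2, there is $c=c(\varepsilon)>0$ with
$$(\mathbb E[f\beta_1])^2\le\rho\Big(\frac{2\Lambda\rho}{1-\rho}+\mathbb P(\mathcal E^c)\Big)\mathbb Ef^2\le\rho^{1+c}\,\mathbb Ef^2.$$
Every $f$ of column degree at most $D$ therefore satisfies
$$\mathbb E(f-\beta_1)^2\ge\rho-2\sqrt{\rho^{1+c}\,\mathbb Ef^2}+\mathbb Ef^2\ge\rho-\rho^{1+c}.$$
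Summing over the $n$ coordinates and dividing by $k$ gives Theorem 2.3.

**Formal derivation.** We now prove (6). A permutation with many cycles is compatible with many tuples $\mathbf b$, but a connected pair then needs many edges. The next lemma trades these two effects against each other through a free parameter $t$.

**Lemma 3.6.** *Let $t\ge1$ and suppose that $\kappa:=(r+1)tq\le1/2$. Then*
$$\sum_{\mathbf b\in B_r}\|W_{\mathbf b}\|\le\Big(\frac Kt+r\Big)^r\exp\Big(\frac{m\kappa^2}2+(r+1)\|\eta\|^2\Big).$$

*Proof.* For power series, write $P\preceq P'$ if the absolute value of each coefficient of $P$ is at most the corresponding coefficient of $P'$. This relation is preserved by sums and products, and it implies $\|P\|\le\|P'\|$. Let $\bar\eta=(|\eta_1|,\dots,|\eta_m|)$. Since $Q$ is diagonal with entries in $[0,q]$ and $t\ge1$,
$$\Phi(z_i)\preceq\exp\big(\bar\eta\cdot z_i+\tfrac{tq}2z_i\cdot z_i\big),\qquad e^{-z_i\cdot Qz_j}-1\preceq\frac1t\big(e^{tq\,z_i\cdot z_j}-1\big).$$

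Fix a permutation $\pi$ of $\{0,\dots,r\}$ with $\operatorname{cyc}(\pi)$ cycles, counting fixed points. If $(\pi,\Gamma)$ is connected, then $\Gamma$ has at least $\operatorname{cyc}(\pi)-1$ edges. We extract that many factors $1/t$ and then extend the sum to all graphs. With $z=z_0+\dots+z_r$, this gives
$$\sum_{\Gamma:\,(\pi,\Gamma)\text{ connected}}\ \prod_i\Phi(z_i)\prod_{\{i,j\}\in\Gamma}\big(e^{-z_i\cdot Qz_j}-1\big)\ \preceq\ t^{1-\operatorname{cyc}(\pi)}\,G,\qquad G=\exp\big(\bar\eta\cdot z+\tfrac{tq}2z\cdot z\big).$$

The series $G$ is the Bargmann transform of a Gaussian density on $(\mathbb R^m)^{r+1}$. Rotate the $r+1$ vectors so that their normalized sum comes first. This Gaussian then becomes $\mathcal N(\sqrt{r+1}\,\bar\eta,(1+\kappa)I_m)\otimes\gamma^r$. A direct integration shows that the density of $\mathcal N(\alpha,1+\kappa)$ with respect to $\mathcal N(0,1)$ has squared norm $(1-\kappa^2)^{-1/2}e^{\alpha^2/(1-\kappa)}$. As $\kappa\le1/2$,
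$$\|G\|^2=(1-\kappa^2)^{-m/2}\exp\Big(\frac{(r+1)\|\eta\|^2}{1-\kappa}\Big)\le\exp\big(m\kappa^2+2(r+1)\|\eta\|^2\big).$$

Exactly $K^{\operatorname{cyc}(\pi)-1}$ tuples $\mathbf b\in B_r$ satisfy $\mathbf b\circ\pi=\mathbf b$. The triangle inequality and the identity $\sum_\pi x^{\operatorname{cyc}(\pi)}=x(x+1)\cdots(x+r)$ now yield
$$\sum_{\mathbf b\in B_r}\|W_{\mathbf b}\|\le\|G\|\sum_\pi(K/t)^{\operatorname{cyc}(\pi)-1}=\|G\|\prod_{i=1}^r\Big(\frac Kt+i\Big).\qquad∎$$

For $0\le r\le D$ we apply the lemma with
$$t=\max\Big\{1,\frac1{q\sqrt{m(r+1)}}\Big\},\qquad\text{so that}\qquad\kappa=\max\Big\{(r+1)q,\sqrt{\frac{r+1}m}\Big\}.$$
By (1) and $q\le2/v$, we have $\kappa\le1/2$ and $m(r+1)q^2\le\varepsilon\lambda/64\le\varepsilon L/32$. Hence $m\kappa^2\le(r+1)(1+\varepsilon L/32)$. On $\mathcal E$ we also have $2\|\eta\|^2\le\varepsilon L/32$. Lemmas 3.3 and 3.6 therefore give
$$\|u_r\|^2\le\frac{\Lambda^{r+1}}{(r!)^2}\Big(\frac Kt+r\Big)^{2r}.$$
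For $r\ge1$, the bounds $Kq\le1$, $qm\le2\lambda\le4L$ and $r\le k$ imply
$$\Big(\frac Kt+r\Big)^2\le2K^2q^2m(r+1)+2r^2\le18\,kLr.$$
Finally, $r!\ge(r/e)^r$ and $r!\binom Nr\ge(N-D)^r\ge(n/2)^r$. For all $0\le r\le D$ we conclude that
$$\|u_r\|^2\Big/\binom Nr\le\Lambda\,(36e\,\rho L\Lambda)^r=\Lambda\Big(\frac{36e^2}\tau\,L\rho^{\varepsilon/16}\Big)^r\le\Lambda\,2^{-r},$$
because $\rho$ is small. Summing over $r$ proves (6) and completes the proof of Theorem 2.3. ∎

### 3.4 Thresholding the Score with a Polynomial

We turn to Theorem 2.4, so now $\lambda\ge2(1+\varepsilon)L$. Fix $j$ and condition on $\beta$. Then $\psi_j/\sqrt v$ is an average of $m$ independent products of two standard Gaussians with correlation $\varrho=\beta_j/\sqrt v$.

Such a product has the law of $((1+\varrho)G_1^2-(1-\varrho)G_2^2)/2$ for independent standard Gaussians $G_1,G_2$. Its centered logarithmic moment generating function at $s$ is therefore at most $(1+\varrho^2)s^2/(2(1-2|s|))$ for $|s|<1/2$. Bernstein's inequality gives
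$$\mathbb P(|\psi_j-\beta_j|>u)\le2\exp\Big(-\frac{\lambda u^2}{2(1+\beta_j/v+2u/\sqrt v)}\Big).\tag{7}$$
Integrating this tail gives $\|\psi_j-\beta_j\|_{L^p}\le C_0\sqrt{p/\lambda}$ for $1\le p\le m$, with an absolute constant $C_0$.

Let $\delta=\varepsilon/8$, so that $T=1-3\delta/4$. If $v$ is large enough, then (7) yields
$$\mathbb P(\psi_j>1-\delta\mid\beta_j=0)\le2\rho^{1+\varepsilon/4},\qquad\mathbb P(\psi_j<1-\delta/2\mid\beta_j=1)\le2e^{-\lambda\delta^2/24}=\rho^{\Omega(1)}.$$
Outside an event of probability $\rho\cdot\rho^{\Omega(1)}$, the score thus lies on the correct side of $T$ with margin at least $\delta/4$. This proves the claim about Algorithm 1.

For the polynomial estimator we use the following fact [6, Lemma 25 in the full version]. For $a>0$ and $0<b<1/2$ there is a polynomial $P$ of degree $O(\ln(1/b)/a)$ such that $|P|\le1$ on $[-2,2]$ and $|P(x)-\operatorname{sgn}(x)|\le b$ for $a\le|x|\le2$.

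Take $a=\delta/(4M)$ and $b=\rho$, where $M\ge1$ is a constant chosen below. The degree of $P$ is then at most $\ell=\lceil C_1ML\rceil$ for some $C_1=C_1(\varepsilon)\ge1$. Put
$$\tilde\psi_j=(\psi_j-T)/M,\qquad\hat\beta_j=\big(1+P(\tilde\psi_j)\big)/2.$$
This is a polynomial of total degree at most $2\ell$ in $(X,y)$.

On the event $|\tilde\psi_j|\le2$ we have $\hat\beta_j\in[0,1]$. If in addition the margin condition holds, then $|\hat\beta_j-\beta_j|\le\rho$. This event therefore contributes $\rho\cdot\rho^{\Omega(1)}$ to $\mathbb E(\hat\beta_j-\beta_j)^2$.

For $|x|>2$, the extremal property of the Chebyshev polynomials gives $|P(x)|\le|x|^\ell$. The event $|\tilde\psi_j|>2$ thus contributes at most $\mathbb E|\tilde\psi_j|^{2\ell}$. If $v\ge2C_1M$, then $2\ell\le m$ and
$$\|\tilde\psi_j\|_{L^{2\ell}}\le\frac{1+C_0\sqrt{2\ell/\lambda}}M\le\frac{1+C_0\sqrt{2C_1M}}M.$$
Choose $M=M(\varepsilon)$ so large that the right side is at most $1/e$. The contribution is then at most $e^{-2\ell}\le\rho^2$. Summing over $j$ and dividing by $k$ proves Theorem 2.4. ∎

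## 4 Discussion and Conclusion

Consider the regime $k=n^\theta$ and $\sigma^2=o(k)$, and write $m=Rk\ln(n/k)$. Our results place the low-degree threshold for recovery at $R=2$ for every $\theta\in(0,1)$. By comparison, the detection bound of [2] reaches $R=2/3$ at $\theta=1/4$ and is zero from $\theta=1/2$ on. Throughout the range $R_{\mathrm{LD}}(\theta)<R<2$, the signal can thus be detected efficiently, while no low-degree estimator removes a constant fraction of the error. Where the result of [12] applies, these estimators need about $\ln(1+k/\sigma^2)$ times as many measurements as exhaustive search.

The range of $D$ in Theorem 2.3 is optimal up to the constant factor. If $\sigma=0$ and $m\ge1$, then almost surely
$$\beta_j=\sum_{V\ni j,\ |V|=k}\mathbf 1\Big\{y=\sum_{i\in V}x_i\Big\},$$
so $\mathrm{MMSE}_k=0$.

The lower bound also holds if the nonzero coefficients carry independent uniform signs. That model arises from ours by multiplying each column and its coefficient by a common random sign. Conditioning on the signs turns any estimator for it into an estimator for our model with the same column degree and the same average error.

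Theorem 2.3 is unconditional, but it concerns a restricted class of estimators. It does not prove hardness for all polynomial-time algorithms. In fact, lattice basis reduction recovers the signal from very few measurements when the noise is absent or exponentially small [4]. The theorem should be read as evidence of computational hardness only outside that regime.

**Summary.** Among estimators of column degree $o(k)$, thresholding each column separately needs asymptotically the fewest measurements for approximate recovery. The threshold is $2(k+\sigma^2)\ln(n/k)$, uniformly in the sparsity and the noise.

Two questions remain. The first is whether the same threshold holds for non-Gaussian designs, such as the $0/1$ designs of the pooled data problem, where Lemma 3.1 has no exact analogue. The second is to determine, for each $m<m^\star$, the smallest ratio $D/k$ at which recovery becomes possible.
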